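# Universal Approximation of Lattice Gauge Distributions by Plaquette Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Normalizing flows for lattice gauge theory are built from local, gauge-equivariant layers. It has been an open question whether they can approximate every distribution that has their symmetries. We prove that they can, for every gauge group $SU(N)$ and periodic lattices of every dimension $d\ge2$. Consider gradient flows of single-plaquette actions, controlled by one polynomial in one variable shared by all plaquettes. They approximate exactly the densities invariant under gauge transformations, centre transformations, charge conjugation and lattice symmetries. If further flow actions are added, the approximable densities are exactly those invariant under the symmetries that survive. The approximation holds in total variation and, for positive continuous targets, in both Kullback–Leibler divergences and in effective sample size. We apply this to plaquette coupling layers, to smearing networks and to theories with dynamical quarks.

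## 1 Introduction

A normalizing flow samples from a complicated distribution by transporting a simple one through a composition of invertible layers. Lattice gauge theory is among the most demanding applications of this method. A sample assigns a matrix in $SU(N)$ to each link of a lattice, and the target is invariant under a group whose dimension grows with the volume. Successful models therefore build the symmetry into each layer. Examples are coupling layers that transform plaquettes [1, 8, 16], networks of smearing steps [20, 22], and continuous flows [6, 12].

These layers are very restricted. They move each link using a few small loops, and the lattice of links is all that one layer passes to the next. Do their compositions approximate every distribution with the enforced symmetries? This question was raised by Kanwar [15], who also related coupling layers to Lüscher's trivializing map.

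The available existence results use nonlocal vector fields. Lüscher [19] constructs an exact gradient flow, but the expansion of its flow action contains Wilson loops of unbounded size. Katsman et al. [17] prove universality on closed manifolds when arbitrary invariant potentials are allowed. Gauge-equivariant convolutional networks can form every Wilson loop [10], using hidden matrix channels and a receptive field as large as the loop. In control theory, Agrachev and Letrouit [3] show that generic equivariant vector fields steer finite sets of points. That result does not apply to a prescribed local family.

We answer the question using only the smallest loops. Our basic model is the Wilson flow with one nonlinearity: the force exerted by each plaquette is multiplied by a function of its trace. We determine exactly which densities this model approximates. We then do the same for its extension by any set of analytic flow actions. Larger contractible loops, hidden channels and context networks are unnecessary for universality. Non-contractible loops are necessary when the target breaks centre symmetry. The results are qualitative: the lattice is fixed, and we give no bound on the number of layers.

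Section 2 sets up the model and its symmetries. Section 3 states the theorems and their applications, and Section 4 contains the proofs.

## 2 Preliminaries

We use the following conventions.

1. We fix $N\ge2$, $z=e^{2\pi i/N}$ and $\mathfrak g=\mathfrak{su}(N)$. Matrices carry the inner product $\langle \xi,\eta\rangle=\operatorname{Re}\operatorname{tr}(\xi^\dagger\eta)$, and $P$ is the orthogonal projection onto $\mathfrak g$. Thus $\operatorname{Re}\operatorname{tr}(\xi g)=-\langle\xi,Pg\rangle$ for $\xi\in\mathfrak g$.
2. The lattice is $\prod_{\mu=1}^d\mathbb Z/n_\mu\mathbb Z$, with $d\ge2$ and all $n_\mu\ge4$. If $d=2$ we require $n_\mu\ge5$. The unit vector in direction $\mu$ is $\hat\mu$.
3. A *plaquette* is a unit square, identified with its four links. Distinct plaquettes share at most one link, and are called *adjacent* if they share one.
4. Vector fields act on functions by differentiation, and $e^{tZ}$ is the flow of $Z$.

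### 2.1 Gauge Fields and Plaquette Flows

A *configuration* $U$ assigns $U_\ell\in SU(N)$ to each oriented link, and reversing the link inverts the matrix. Configurations form a compact connected manifold $M$. We give it the product metric and the Haar probability measure $dU$. A tangent vector $v$ has components $v_\ell\in\mathfrak g$ and is the velocity of the curve $\exp(tv_\ell)U_\ell$.

Let $U_{p,\ell}$ be the product of the links around a plaquette $p$, starting with $\ell$. We write $U_p$ when the starting link is fixed or irrelevant. Define
$$
w_p=\operatorname{Re}\operatorname{tr}U_p,\qquad X_p=\nabla w_p,\qquad G_{pq}=\langle X_p,X_q\rangle=X_pw_q .
$$
Then $(X_p)_\ell=-P(U_{p,\ell})$ for $\ell\in p$, and all other components vanish. In particular, for $p\neq q$ the function $G_{pq}$ is not identically zero if and only if $p$ and $q$ are adjacent.

**Definition 1 (Plaquette flows).** For a real polynomial $\varphi$, put
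$$
V_\varphi=\sum_p\varphi(w_p)X_p .
$$
Let $\mathcal S$ be a set, possibly empty, of real-analytic gauge-invariant functions on $M$. The *control family* $\mathcal F(\mathcal S)$ consists of all $V_\varphi$ and all $\nabla S$ with $S\in\mathcal S$. Its *attainable set* is
$$
\mathcal A(\mathcal S)=\{e^{t_mY_m}\circ\cdots\circ e^{t_1Y_1}:\ m\ge1,\ t_j\in\mathbb R,\ Y_j\in\mathcal F(\mathcal S)\}.
$$

The field $V_\varphi$ is the gradient of $\sum_pf(w_p)$, where $f'=\varphi$. Constant $\varphi$ gives the Wilson flow. For a diffeomorphism $\Phi$, we denote by $\rho_\Phi$ the density of the push-forward of $dU$.

### 2.2 Symmetries

Four kinds of isometries act on $M$.

- *Gauge transformations* send $U_{(x,y)}$ to $k_xU_{(x,y)}k_y^{-1}$, with $k_x\in SU(N)$. They form a connected group $\mathscr G$. Vectors tangent to its orbits are *gauge directions*.
- *Centre transformations* send $U_\ell$ to $\zeta_\ell U_\ell$, where $\zeta$ is a configuration of central elements with $\zeta_p=1$ for every $p$.
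- *Charge conjugation* replaces each $U_\ell$ by its complex conjugate.
- *Lattice symmetries* are generated by translations, reflections of axes and permutations of axes of equal length.

The first three kinds generate a group $\mathscr K_0$, which preserves each $w_p$. All four generate a compact group $\mathscr K$, which permutes the $w_p$. The subgroup $\mathscr G$ is normal and of finite index in $\mathscr K$. Set
$$
\mathscr H(\mathcal S)=\{k\in\mathscr K:\ S\circ k=S\text{ for all }S\in\mathcal S\}.
$$

### 2.3 Universal Approximation of Invariant Densities

**Definition 2 ($\mathscr H$ UAP).** Let $\mathscr H\le\mathscr K$. A set of diffeomorphisms has the *$\mathscr H$ universal approximation property* if, for every continuous $\mathscr H$-invariant probability density $\rho$ and every $\varepsilon>0$, it contains $\Phi$ with
$$
\|\rho_\Phi-\rho\|_{L^1}\le\varepsilon,\qquad \min\rho-\varepsilon\le\rho_\Phi\le\max\rho+\varepsilon. \tag{1}
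$$

If $\rho>0$, the second condition keeps $\rho_\Phi/\rho$ in a compact subset of $(0,\infty)$ as $\varepsilon\to0$. Both Kullback–Leibler divergences then tend to $0$. The effective sample size $(\int\rho^2/\rho_\Phi\,dU)^{-1}$ tends to $1$.

**Proposition 1 (Invariance is necessary).** If $\Phi$ commutes with $k\in\mathscr K$, then every density $\rho$ satisfies $\|\rho_\Phi-\rho\|_{L^1}\ge\frac12\|\rho-\rho\circ k\|_{L^1}$.

*Proof.* Since $k$ preserves $dU$, we have $\rho_\Phi\circ k=\rho_\Phi$. Hence $\rho$ and $\rho\circ k$ are at the same distance from $\rho_\Phi$, and the triangle inequality applies. ∎

## 3 Main Results

### 3.1 Universal Approximation by Plaquette Flows

We begin with the fully symmetric case.

**Theorem 1.** The set $\mathcal A(\emptyset)$, generated by the fields $V_\varphi$ alone, has the $\mathscr K$ UAP.

It is a special case of the following theorem.

**Theorem 2.** For every $\mathcal S$, the set $\mathcal A(\mathcal S)$ has the $\mathscr H(\mathcal S)$ UAP. The $L^1$ closure of $\{\rho_\Phi:\Phi\in\mathcal A(\mathcal S)\}$ is exactly the set of $\mathscr H(\mathcal S)$-invariant probability densities.

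An additional action thus affects the closure only through the symmetries that it breaks.

**Remark 1.** The conclusion of Theorem 1 cannot be strengthened to uniform convergence of densities. A configuration $U$ whose links are all central is fixed by every $V_\varphi$. There $\operatorname{div}V_\varphi=\sum_p\varphi(w_p)\Delta w_p$, and $\Delta w_p$ is a fixed multiple of $w_p$. So $\rho_\Phi(U)$ depends only on the multiset of values $w_p(U)$.

Now put $z$ on two collinear links and $1$ elsewhere. The multiset is the same whether the two links are consecutive or separated by one link. The set $\{p:w_p<N\}$ is connected under adjacency only in the first case, so the two configurations lie in different $\mathscr K$-orbits. A continuous invariant density that separates them is not a uniform limit of densities $\rho_\Phi$.

### 3.2 Discretization in Time

Call a smooth map $(t,U)\mapsto\Psi_t(U)$ a *scheme* for $Y$ if $\Psi_0=\mathrm{id}$ and $\partial_t\Psi_t|_{t=0}=Y$. For small $|t|$, the step $\Psi_t$ is a diffeomorphism.

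**Proposition 2.** Choose a scheme for each field in $\mathcal F(\mathcal S)$. The finite compositions of their diffeomorphic steps have the $\mathscr H(\mathcal S)$ UAP.

*Proof.* By Lemma A.1, $(\Psi_{t/m})^m\to e^{tY}$ with all derivatives. Convergence of diffeomorphisms in $C^1$ implies uniform convergence of their densities. Now apply Theorem 2. ∎

### 3.3 Applications

#### 3.3.1 Smearing Networks

The Euler scheme for $V_\varphi$ is
$$
U_\ell\longmapsto\exp\Big(-t\sum_{p\ni\ell}\varphi(w_p)P(U_{p,\ell})\Big)U_\ell. \tag{2}
$$
This is stout smearing [20] with a weight that depends on the plaquette trace.

**Corollary 1.** Compositions of invertible layers (2) have the $\mathscr K$ UAP.

This covers the Wilson action and its improved versions at every coupling. The models of [6] gain accuracy in part by enlarging the flow action from 7 to 42 loop terms. Corollary 1 shows that powers of the plaquette trace already bring the effective sample size arbitrarily close to $1$.

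#### 3.3.2 Plaquette Coupling Layers

Let $\mathscr T$ be the group generated by the translations $k_\mu\hat\mu$, where $k_\mu\ge3$ divides $n_\mu$. The $k_\mu$ are the periods of the masks, and $k_\mu=n_\mu$ means that no weights are shared. A *plaquette coupling layer* [8, 16] selects a pair $(\ell,p)$ with $\ell\in p$ and applies
$$
U_\ell\longmapsto h(U_{p,\ell})\,U_{p,\ell}^{-1}\,U_\ell \tag{3}
$$
to all its $\mathscr T$-translates. The kernel $h$ is a conjugation-equivariant diffeomorphism of $SU(N)$. These layers commute with the group $\mathscr H_{\rm c}$ generated by gauge transformations, centre transformations and $\mathscr T$.

**Corollary 2.** Compositions of layers (3) have the $\mathscr H_{\rm c}$ UAP. They approximate a density in $L^1$ if and only if it is $\mathscr H_{\rm c}$-invariant.

This answers the question of [15] for $SU(N)$. In practice the kernel also depends on traces of frozen contractible loops, through a convolutional context network. Such a network preserves the same symmetries, so it does not enlarge the closure.

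#### 3.3.3 Dynamical Quarks

Consider two degenerate flavours of Wilson quarks, with density proportional to $|\det D(U)|^2e^{-S(U)}$. Here $D$ is the Wilson–Dirac operator and $S$ is the Wilson action. This density is invariant under the group $\mathscr H_{\rm q}$ generated by gauge transformations, charge conjugation, translations and axis reflections. The determinant in general breaks centre symmetry [11]. By Proposition 1, flows built from contractible loops then have a positive minimum error at any depth.

Let $S_\mu$ be the sum of the real traces of the Polyakov loops in direction $\mu$. These are the straight loops that wind once around the lattice.

**Corollary 3.** The set $\mathcal A(\{S_1,\dots,S_d\})$ has the $\mathscr H_{\rm q}$ UAP.

Thus $d$ additional scalar controls remove the obstruction.

## 4 Technical Details

### 4.1 Proof Outline

The proof has three parts. *Controllability* says that almost every configuration can be steered to almost every other, up to gauge. *Observability* says that the plaquette traces seen along the flows of the $X_p$ determine a generic configuration up to $\mathscr K_0$. *Localization* uses both to realize vector fields with small support. Moser's argument [21] then transports the density.

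Weight sharing is handled with a technique that Li, Lin and Shen [18] use for permutation-equivariant flows on $\mathbb R^n$. A shared nonlinearity acts separately on quantities with distinct values, and one then shows that the flow crosses the walls where two values coincide. Here the quantities are the $w_p$. They do not determine the configuration, and most of the proof deals with the remaining variables.

Controllability and observability are both tested at one explicit configuration. It is a twisted flat connection of the kind found in [5], with one link perturbed. The twist removes the zero modes that a periodic flat connection would have.

Our observables are those of nonlinear control theory [14]. The passage from modules of vector fields to diffeomorphisms is as in [2]. Bracket identities related to (5) below occur in the algebraic theory of vector fields [7, 13].

### 4.2 Approximation Framework

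Fix $\mathcal S$, and write $\mathcal A=\mathcal A(\mathcal S)$ and $\mathscr H=\mathscr H(\mathcal S)$. Let $\overline{\mathcal A}$ be the closure of $\mathcal A$ in the $C^\infty$ diffeomorphism group, and define
$$
\mathfrak L=\{Z\text{ smooth}:\ e^{tZ}\in\overline{\mathcal A}\text{ for all }t\in\mathbb R\}.
$$
By Lemma A.1, this is a closed Lie algebra, preserved by push-forward under $\mathcal A$. Its elements are $\mathscr H$-equivariant. By polynomial approximation it contains $V_\varphi$ for every smooth $\varphi$. Put
$$
\mathfrak L^\sharp=\{Z:\ aZ\in\mathfrak L\text{ for every smooth }\mathscr H\text{-invariant }a\}.
$$
This is an ideal of $\mathfrak L$, because $a[Y,Z]=[Y,aZ]-(Ya)Z$. It is also preserved by $\mathcal A$.

Let $\mathfrak X$ be the Lie algebra generated by the individual $X_p$. Let $\Omega$ be the set of $U$ where the values of $\mathfrak X$ and the gauge directions span $T_UM$. Define $\Omega_0$ in the same way from the Lie algebra generated by the polynomial fields $V_\varphi$. Both sets are open and $\mathscr K$-invariant.

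We use the analytic orbit theorem [4, Chapter 5]. It says that the orbits of a family of analytic vector fields are immersed submanifolds, whose tangent spaces are the values of the generated Lie algebra. So $\Omega$ is the union of the open orbits of the flows $e^{tX_p}$ together with $\mathscr G$. Likewise $\Omega_0$ is the union of the open orbits of $\mathcal A(\emptyset)$ together with $\mathscr G$.

**Proposition 3 (Controllability).** We have $\Omega_0\subset\Omega$, and $M\setminus\Omega_0$ is a real algebraic set of codimension at least two. Hence $\Omega_0$ and $\Omega$ are connected and have full measure, and each is a single orbit.

An *observable* is a linear combination of functions $X_{p_1}\cdots X_{p_m}w_q$ with $m\ge0$. Observables are $\mathscr K_0$-invariant.

**Proposition 4 (Observability).** If $U\in\Omega$, $U'\in M$, and every observable has the same value at $U$ and $U'$, then $U'\in\mathscr K_0U$.

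Equivariant diffeomorphisms preserve stabilizers. By Proposition 3, all points of $\Omega_0$ therefore have conjugate stabilizers in $\mathscr H$. It follows that $Q=\Omega_0/\mathscr H$ is a connected manifold and that $\pi:\Omega_0\to Q$ is a fibre bundle with compact fibres [9]. The kernel of $d\pi$ consists of the gauge directions.

**Proposition 5 (Localization).** There is $U^0\in\Omega_0$ such that each $X_p$ agrees near $U^0$ with an element of $\mathfrak L^\sharp$.

We deduce the main theorem from these propositions and prove them afterwards.

*Proof of Theorem 2.* Taking brackets in Proposition 5 shows that the values of $\mathfrak L^\sharp$ project onto $T_{\pi(U^0)}Q$. Since $\mathcal A$ preserves $\mathfrak L^\sharp$, Proposition 3 gives the same at every point of $Q$. By a partition of unity, every compactly supported smooth vector field on $Q$ lifts to an element of $\mathfrak L^\sharp$ with compact support in $\Omega_0$.

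Let $\rho$ be a continuous invariant density. Smoothing by the heat semigroup preserves invariance and the bounds on $\rho$, so we may assume that $\rho$ is smooth and positive. Choose an invariant $\chi\in C_c^\infty(\Omega_0)$ with $0\le\chi\le1$, and set
$$
c=\frac{\int\chi\rho\,dU}{\int\chi\,dU},\qquad \rho'=1+\chi(\rho-c).
$$
We can take $\int\chi\,dU$, and hence $c$, arbitrarily close to $1$. Since $\min\rho\le1\le\max\rho$, the function $\rho'$ is then a positive density satisfying (1) with $\varepsilon/2$ in place of $\varepsilon$.

The measure $\nu=\pi_*dU$ is smooth and positive on the connected manifold $Q$. The function $1-\rho'$ has compact support and integral zero. Hence it is the $\nu$-divergence of a compactly supported vector field. Lift that field to $Z\in\mathfrak L^\sharp$. Testing against invariant functions gives $\operatorname{div}Z=1-\rho'$ on $M$.

Put $\rho_t=1-t+t\rho'$ and $Z_t=Z/\rho_t\in\mathfrak L$. Then
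$$
\partial_t\rho_t+\operatorname{div}(\rho_tZ_t)=0,
$$
so the time-one map of $Z_t$ has density $\rho'$. By Lemma A.1 this map lies in $\overline{\mathcal A}$. A sufficiently close $\Phi\in\mathcal A$ satisfies (1).

Continuous invariant densities are $L^1$-dense among all invariant densities. Together with Proposition 1, this identifies the closure. ∎

### 4.3 Proof of Proposition 5: Localization

**Step 1: the base point.** The polynomial function $\operatorname{Re}\operatorname{tr}$ has finitely many critical values on $SU(N)$. Choose $U^0\in\Omega_0$ with the following properties.

1. The numbers $w_p(U^0)$ are distinct, and none is a critical value.
2. $G_{pq}(U^0)\ne0$ for all adjacent $p,q$.
3. The span of the differentials of the observables has maximal dimension at $U^0$.
4. For each $k\in\mathscr K\setminus\mathscr H$, some $S\in\mathcal S$ has $\nabla(S\circ k-S)(U^0)\ne0$.

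By analyticity, each property holds on a dense open set. For property 4, only the finitely many cosets $k\mathscr G$ matter. Also, a nonzero function $S\circ k-S$ has mean zero and is therefore nonconstant.

By property 3, the common level set of the observables near $U^0$ is a submanifold whose codimension is that maximal dimension. By Proposition 4 it lies in $\mathscr K_0U^0$. Consequently,
$$
\text{the gradients of observables at }U^0\text{ span the orthogonal complement of the gauge directions.} \tag{4}
$$

**Step 2: labelling plaquettes by their values.** Choose disjoint open intervals $J_p\ni w_p(U^0)$ without critical values. Let $O$ be the open set of $U$ for which each $J_p$ contains $w_q(U)$ for exactly one plaquette $q=\sigma_U(p)$. The permutation $\sigma_U$ is locally constant. On $O$ define
$$
\tilde w_p=w_{\sigma_U(p)},\qquad\tilde X_p=\nabla\tilde w_p,\qquad\tilde G_{pq}=\tilde X_p\tilde w_q .
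$$
The set $O$ and the functions $\tilde w_p$ are $\mathscr K$-invariant. If $\varphi\in C_c^\infty(J_p)$, then $V_\varphi=\varphi(\tilde w_p)\tilde X_p$ on $O$.

Let $\mathfrak L_O$ consist of the elements of $\mathfrak L$ with compact support in $O$. It is stable under brackets with $\mathfrak L$. It is also stable under brackets with $\varphi(\tilde w_p)\tilde X_p$ for any smooth $\varphi$, since $\varphi$ can be cut off inside $J_p$ without changing a given bracket.

Fix a plaquette $p$. Take a walk $p_1,\dots,p_m=p$ in the adjacency graph that visits every plaquette. Choose $\varphi_j\in C_c^\infty(J_{p_j})$ so that, at the point $w_{p_j}(U^0)$, we have $\varphi_1=1$, and $\varphi_j=0$, $\varphi_j'=1$ for $j>1$. Define
$$
Z_1=V_{\varphi_1},\qquad Z_j=[Z_{j-1},V_{\varphi_j}].
$$
At $U^0$ we have $Z_j=(Z_{j-1}w_{p_j})X_{p_j}$. By property 2, $Z_m(U^0)$ is a nonzero multiple of $X_p(U^0)$. On the support of $Z_m$, every interval $J_q$ contains a plaquette value. There are as many intervals as plaquettes, so $Z_m\in\mathfrak L_O$.

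**Step 3: a bracket identity.** Let $Z\in\mathfrak L_O$, and abbreviate $w=\tilde w_q$, $X=\tilde X_q$ and $G=\tilde G_{qq}$. The field $B(\varphi,\psi)=[\psi(w)X,[\varphi(w)X,Z]]$ lies in $\mathfrak L_O$. Expanding it gives
$$
\begin{aligned}
B(\varphi,\psi)={}&\psi\varphi\,[X,[X,Z]]+\psi\varphi'\big(G[X,Z]-(XZw)X\big)\\
&-\psi'\varphi\,([X,Z]w)X+(\psi'\varphi'-\psi\varphi'')\,G\,(Zw)X .
\end{aligned}
$$
Write $s$ for the identity function on $\mathbb R$. The first three terms cancel in the following combination:
$$
B(s^2,\psi)-2B(s,s\psi)+B(1,s^2\psi)=-4\psi(w)\,G\,(Zw)X. \tag{5}
$$
Thus, for every $q$ and every smooth $\psi$,
$$
Z\in\mathfrak L_O\quad\Longrightarrow\quad\psi(\tilde w_q)\,\tilde G_{qq}\,(Z\tilde w_q)\,\tilde X_q\in\mathfrak L_O. \tag{6}
$$

**Step 4: multipliers.** Define
$$
\mathcal I=\{a\in C_c^\infty(O):a\tilde X_p\in\mathfrak L\},\qquad
\mathcal M=\{f\in C^\infty(O):f\mathcal I\subset\mathcal I\}.
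$$
Applying (6) to $Z_m$ gives an $\mathscr H$-invariant $a_0\in\mathcal I$ with $a_0(U^0)\ne0$.

The set $\mathcal M$ is a unital algebra. If $f_1,\dots,f_j\in\mathcal M$ and $F$ is smooth near their joint range, then $F(f_1,\dots,f_j)\in\mathcal M$. Indeed, for each $a\in\mathcal I$ we can approximate $F$ smoothly by polynomials near the image of $\operatorname{supp}a$, and $\mathfrak L$ is closed. By (6), $\tilde G_{pp}^2\in\mathcal M$. This function is positive on $O$, so $\tilde G_{pp}^{-2}\in\mathcal M$.

Next let $Y$ be one of the $\tilde X_q$, or $\nabla S$ with $S\in\mathcal S$. Applying (6) to $[Y,a\tilde X_p]$ shows that $\mathcal I$ is preserved by the operator
$$
Da=\tilde G_{pp}^2\,Ya+\tilde G_{pp}\,([Y,\tilde X_p]\tilde w_p)\,a .
$$
Since $D(fa)-fDa=\tilde G_{pp}^2(Yf)a$, we conclude that $Y\mathcal M\subset\mathcal M$.

Now take a closed walk $q_0=p,q_1,\dots,q_l=p$ that visits every plaquette, and apply (6) successively along it. This shows that
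$$
u=\prod_{j=1}^l\tilde G_{q_jq_j}\tilde G_{q_{j-1}q_j}\in\mathcal M,
\qquad u\tilde w_q\in\mathcal M\ \text{ for all }q .
$$
Moreover $u(U^0)\ne0$.

Call $o$ an *extended observable* if it is obtained from some $\tilde w_q$ by applying finitely many fields $Y$ as above. The identity
$$
u^{j+1}Yo=u\,Y(u^jo)-j(Yu)\,u^jo
$$
shows by induction that $u^jo\in\mathcal M$ for some $j$. Let $\mathcal M_0$ consist of $u$ and these functions $u^jo$. They are all $\mathscr H$-invariant. By (4), their differentials span $T^*_{\pi(U^0)}Q$.

**Step 5: separation.** Suppose that $U'\in O$ and that all functions in $\mathcal M_0$ agree at $U'$ and $U^0$. We claim that $U'\in\mathscr HU^0$.

Since $u(U^0)\ne0$, all extended observables agree. In particular $\tilde G_{qr}(U')\ne0$ for adjacent $q,r$. So $\sigma_{U'}$ is an automorphism of the finite adjacency graph. By Lemma A.2 it is induced by a lattice symmetry. After undoing that symmetry, all ordinary observables agree. Proposition 4 then gives $U'=kU^0$ with $k\in\mathscr K$.

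Let $o$ be obtained from a $\tilde w_q$ using only the fields $\tilde X_r$, so that $o$ is $\mathscr K$-invariant. The agreement of $(\nabla S)o$ at $kU^0$ and $U^0$ means that
$$
\langle\nabla(S\circ k-S),\nabla o\rangle(U^0)=0 .
$$
The function $S\circ k-S$ is gauge invariant, so its gradient at $U^0$ vanishes by (4). This holds for all $S\in\mathcal S$, and property 4 gives $k\in\mathscr H$.

**Step 6: bump functions.** Choose $f_1,\dots,f_n\in\mathcal M_0$ forming a chart on a neighbourhood $W\subset\pi(O\cap\Omega_0)$ of $\pi(U^0)$, with $a_0\ne0$ on $W$. The set $\operatorname{supp}a_0\setminus\pi^{-1}(W)$ is compact. By Step 5, we can extend the chart to a finite tuple $f$ from $\mathcal M_0$ with $|f-f(U^0)|>\delta>0$ on that set. Let $W'$ be the part of $W$ where $|f-f(U^0)|<\delta$.

Given $b\in C_c^\infty(W')$, write $b/a_0=F_1(f_1,\dots,f_n)$ on $W$, with $F_1\in C_c^\infty(\mathbb R^n)$. Let $F_2$ be a smooth function that equals $1$ on $f(\operatorname{supp}b)$ and is supported in the $\delta$-ball about $f(U^0)$. Then
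$$
F_1(f_1,\dots,f_n)\,F_2(f)\,a_0
$$
equals $b\circ\pi$ on $\pi^{-1}(W)$ and vanishes elsewhere. Hence $b\circ\pi\in\mathcal I$.

Multiplying $b$ by a smooth invariant function keeps it in $C_c^\infty(W')$. Therefore $(b\circ\pi)\tilde X_p\in\mathfrak L^\sharp$. Taking $b=1$ near $\pi(U^0)$ completes the proof. ∎

### 4.4 A Twisted Configuration

#### 4.4.1 Central Plaquettes

Suppose that $U_p=\zeta$ is central, and orient $p$. Let $\mathfrak g_p\cong\mathfrak g$ be the space of families $(\xi_x)$ in $\mathfrak g$, indexed by the corners of $p$, with $\xi_x=\operatorname{Ad}(U_{(x,y)})\xi_y$ on its links. Define $\iota_p:\mathfrak g_p\to T_UM$ by
$$
(\iota_p\xi)_{(x,y)}=\xi_x
$$
on the oriented boundary of $p$, and zero off $p$. With the norm $|\xi|=|\xi_x|$, the operator $\Pi_p=\frac14\iota_p\iota_p^*$ is the orthogonal projection onto $\operatorname{im}\iota_p$.

If $p$ and $r$ are adjacent and both central, then
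$$
\iota_r^*\iota_p\xi=\pm\xi',\quad\text{where }\xi'\in\mathfrak g_r\text{ agrees with }\xi\text{ at the ends of the common link.} \tag{7}
$$
The sign depends only on the orientations. If $p$ and $r$ have no common link, then $\Pi_p\Pi_r=0$.

Replacing each $U_\ell$ by $\exp(v_\ell)U_\ell$ turns $U_p$ into $\zeta\exp F$, with $F=\iota_p^*v+O(|v|^2)$ at the base corner. Hence
$$
w_p=\operatorname{Re}\zeta\,\big(N-\tfrac12|F|^2\big)+\tfrac16\operatorname{Re}(\zeta\operatorname{tr}F^3)+O(|v|^4). \tag{8}
$$
So $X_p$ vanishes at $U$ and has linearization $-4(\operatorname{Re}\zeta)\Pi_p$. For every vector field $Z$ and function $f$, it follows that at $U$
$$
[Z,X_p]=-4(\operatorname{Re}\zeta)\,\Pi_pZ,\qquad\nabla(X_pf)=-4(\operatorname{Re}\zeta)\,\Pi_p\nabla f. \tag{9}
$$

#### 4.4.2 The Construction

Let $\Gamma_1,\Gamma_2$ be the clock and shift matrices, rescaled to have determinant one, with $\Gamma_1\Gamma_2=z\Gamma_2\Gamma_1$. The matrices $\Gamma_1^j\Gamma_2^k$ with $(j,k)\not\equiv(0,0)\pmod N$ form a basis of $\mathfrak g\otimes\mathbb C$. The commuting operators $\operatorname{Ad}\Gamma_1$ and $\operatorname{Ad}\Gamma_2$ act on this basis by distinct nontrivial characters.

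Call $\beta\in\mathfrak g$ *cyclic* if all its coordinates in this basis are nonzero. Cyclic elements form a dense open set. An invariant subspace of $\mathfrak g$ that contains one is all of $\mathfrak g$.

Choose an origin and two directions, called $1$ and $2$. Define a configuration $T$ by placing $\Gamma_\mu$ on the links from $x_\mu=-1$ to $x_\mu=0$ for $\mu=1,2$, and the identity on all other links. Then $T_p=z$ on the *twisted* plaquettes $[-1,0]^2\times\{y\}$, and $T_p=1$ on all others.

Let $e$ be the link from $x_*=(1,1,0,\dots,0)$ to $x_*+\hat1$. Fix a cyclic $\beta$, and let $T^t$ be $T$ with the matrix on $e$ replaced by $\exp(t\beta)$. Call a plaquette *regular* if it is untwisted and does not contain $e$.

**Lemma 1 (Propagation).** Let $U^1,\dots,U^k$ be configurations with $U^i_p=1$ for all regular $p$. Let $\Sigma\subset\bigoplus_iT_{U^i}M$ be a subspace preserved by $\Pi_p$ for all regular $p$, where operators act on each summand. Then there are subspaces $\Sigma_x\subset\mathfrak g^k$, one for each site, such that:

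1. If $x$ is a corner of a regular $p$, then $\Sigma_x=\{\xi_x:\iota_p\xi\in\Sigma\}=\{(\iota_p^*v)_x:v\in\Sigma\}$.
2. For each link $\ell=(x,y)$ other than $e$, we have $\Sigma_x=\big(\bigoplus_i\operatorname{Ad}U^i_\ell\big)\Sigma_y$.

If $U^1=T^t$ and the first projection of $\Sigma_{x_*}$ contains a cyclic element, then the first projection of every $\Sigma_x$ is $\mathfrak g$.

*Proof.* The two sets in item 1 agree because $\Pi_p\Sigma\subset\Sigma$. By (7), they are the same for two regular plaquettes that share a link at $x$.

Consider the graph whose vertices are the links at $x$ other than $e$, and whose edges are the regular plaquettes at $x$. Corners of twisted plaquettes have $x_1\in\{-1,0\}$. Corners of plaquettes containing $e$ have $x_1\in\{1,2\}$. The graph is therefore the complete $d$-partite graph $K_{2,\dots,2}$ with at most one vertex or one edge removed, and it is connected. So $\Sigma_x$ is well defined. Every link other than $e$ lies in a regular plaquette, which gives item 2.

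Finally, the links other than $e$ on which $T$ equals $1$ connect all sites. By item 2, the first projection of $\Sigma_x$ is independent of $x$ and invariant under $\operatorname{Ad}\Gamma_1$ and $\operatorname{Ad}\Gamma_2$. ∎

**Lemma 2 (Full rank).** For all small $t>0$, we have $T^t\in\Omega$.

*Proof.* Let $v$ be the velocity of $T^t$ at $t=0$. It equals $\beta$ on $e$ and vanishes elsewhere. Let $\mathfrak l$ be the Lie algebra of operators on $T_TM$ generated by the $\Pi_p$ with $p$ untwisted. Each $A\in\mathfrak l$ is the linearization of some $Z\in\mathfrak X$ vanishing at $T$. In link components,
$$
t^{-1}Z(T^t)\longrightarrow Av\qquad(t\to0). \tag{10}
$$
Put $\Sigma=\mathfrak lv$. If $A\in\mathfrak l$ and $Av=0$, then $A\Sigma\subset\Sigma$, because $AA'v=[A,A']v$.

*Regular plaquettes.* Their projections annihilate $v$, so Lemma 1 applies to $\Sigma$. Let $q=[1,2]^2\times\{0\}$. Then $\Sigma$ contains $4\Pi_qv=\iota_q\beta$. Applying (7) with the regular plaquette $q-\hat1$ gives $\beta\in\Sigma_{x_*}$. Hence $\operatorname{im}\iota_p\subset\Sigma$ for all regular $p$.

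*Plaquettes containing $e$.* Let $q$ be any such plaquette, and put $s=q+\hat1$ and $r=q+2\cdot\hat1$. Both are regular, since they avoid $e$ and have a corner with $x_2=1$. Also $\Pi_q\Pi_r=0$.

The operators $\operatorname{ad}\Pi_q$ and $\operatorname{ad}\Pi_r$ commute, are diagonalizable and preserve $\mathfrak l$. The component of $\Pi_s$ with joint eigenvalue $(1,-1)$ is $\Pi_q\Pi_s\Pi_r$, so this operator lies in $\mathfrak l$. It annihilates $v$, and by (7) it maps $\operatorname{im}\iota_r$ onto $\operatorname{im}\iota_q$. Thus $\operatorname{im}\iota_q\subset\Sigma$.

*Twisted plaquettes.* Let $E_t=\{Z(T^t):Z\in\mathfrak X\}$, and let $p$ be twisted. It is central at $T^t$, and $\iota_p$ does not depend on $t$. Since $p$ has a regular neighbour, (7) and (10) give $\iota_p^*E_t=\mathfrak g_p$ for small $t>0$. If $N\ne4$, then $\operatorname{Re}z\ne0$, and (9) gives $\operatorname{im}\iota_p\subset E_t$.

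If $N=4$, then $z=i$ and the expansion (8) starts with its cubic term. For $Z,Z'\in\mathfrak X$, we obtain at $T^t$
$$
[Z,[Z',X_p]]=-\tfrac12\iota_pP\big(i(\xi\eta+\eta\xi)\big),\qquad\xi=\iota_p^*Z,\quad\eta=\iota_p^*Z'.
$$
The elements $P(i(\xi\eta+\eta\xi))$ span a nonzero $\operatorname{Ad}SU(4)$-invariant subspace of $\mathfrak g$, hence all of it. Again $\operatorname{im}\iota_p\subset E_t$.

*Conclusion.* Spanning is an open condition. By (10), it suffices to show that all the spaces $\operatorname{im}\iota_p$, together with the gauge directions, span $T_TM$.

The vectors annihilated by all $\iota_p^*$ are the $1$-cocycles of the torus with coefficients in the flat bundle $\operatorname{Ad}T$. The gauge directions are the coboundaries. The quotient is $H^1(\mathbb Z^d;\mathfrak g)$, and $\mathfrak g\otimes\mathbb C$ is a sum of nontrivial characters $\chi$ of $\mathbb Z^d$. A cocycle $c$ for $\chi$ satisfies
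$$
(\chi(a)-1)c(b)=(\chi(b)-1)c(a).
$$
Choosing $a$ with $\chi(a)\ne1$ shows that $c$ is a coboundary. So the quotient vanishes. ∎

The origin and the two directions were arbitrary, and $\Omega$ is invariant under charge conjugation. Lemma 2 therefore gives:
$$
\text{for every }p\text{ and every }\zeta\in\{1,z,\bar z\},\text{ some }U\in\Omega\text{ has }U_p=\zeta. \tag{11}
$$

### 4.5 Proof of Proposition 3: Controllability

Each $V_\varphi$ is a combination of the $X_p$ with smooth coefficients, so $\Omega_0\subset\Omega$. Where the $w_p$ are distinct, inverting a Vandermonde matrix expresses each $X_p$ through the $V_\varphi$. The two sets agree there, so $\Omega_0\ne\emptyset$ by Lemma 2. Its complement is defined by the vanishing of polynomial minors, and is thus a proper real algebraic set.

Suppose that the complement has codimension one. In some open set it is a connected analytic hypersurface $R$. The complement is a union of orbits, so all $V_\varphi$ and all gauge directions are tangent to $R$. There are two cases.

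**Case 1: $w_p=w_q$ on $R$ for some $p\ne q$.** The map $U\mapsto(U_p,U_q)$ is a submersion. So the set where $w_p=w_q$ is a critical value of $\operatorname{Re}\operatorname{tr}$ has codimension at least two. Choose $U\in R$ outside it. Then $P(U_p)\ne0$ and $d(w_p-w_q)\ne0$ at $U$, so $R=\{w_p=w_q\}$ near $U$.

Freeze the links of $p\cup q$ at their values in $U$. Tangency of $V_1$ gives
$$
\sum_s(G_{sp}-G_{sq})=0 \tag{12}
$$
for all nearby values of the other links. By analyticity, this holds for all their values.

One of the four coplanar neighbours of $p$ shares no link with $q$. Otherwise the centre of $q$ would be within periodic $\ell^1$-distance $1$ of all four centres. Opposite neighbours are at distance $2$. So the centre of $q$ would lie on both coordinate lines through the centre of $p$ in its plane, forcing $q=p$.

Let $r$ be such a neighbour, and let $\ell$ be its common link with $p$. Choose two other links $\ell',\ell''$ of $r$. The only term of (12) that depends on both is
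$$
G_{rp}=\langle P(U_{r,\ell}),P(U_{p,\ell})\rangle,
$$
and it has Haar mean zero in each of them. Apply $(1-\mathbb E_{\ell'})(1-\mathbb E_{\ell''})$ to (12), where $\mathbb E$ denotes averaging over a link. This gives $G_{rp}=0$ for every value of $U_{r,\ell}$. Taking $U_{r,\ell}=U_{p,\ell}$ contradicts $P(U_p)\ne0$.

**Case 2: no difference $w_p-w_q$ with $p\neq q$ vanishes identically on $R$.** After shrinking $R$, the $w_p$ are distinct on it. Then every $X_p$ is tangent to $R$. We rule this out by the classical method of Darboux polynomials.

The complex polynomial functions on $M$ form the coordinate ring of a product of copies of $SL_N(\mathbb C)$. This ring is factorial, because the group is semisimple and simply connected [23]. The ideal of polynomials vanishing on the connected analytic manifold $R$ is prime and nonzero. It has height one, since a subvariety of complex codimension two meets $M$ in real codimension at least two. So it is generated by a nonconstant polynomial $h$. Tangency gives
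$$
X_ph=c_ph,\qquad Yh=c_Yh, \tag{13}
$$
with polynomials $c_p$ and $c_Y$, for every $p$ and every infinitesimal gauge transformation $Y$.

We bound these cofactors by degree. For a polynomial $f\ne0$ and a link $\ell$, substitute
$$
U_\ell=a\,\operatorname{diag}(\tau^{N-1},\tau^{N-3},\dots,\tau^{1-N})\,b,
$$
with variables $a,b\in SL_N(\mathbb C)$. Let $\deg_\ell f$ be the top exponent of $\tau$. This degree is additive on products.

By the Peter–Weyl theorem, $\deg_\ell f$ is the maximum of $\sum_j\lambda_j\,j(N-j)$ over the irreducible representations occurring in $f$ as a function of $U_\ell$. Here $\lambda_1,\dots,\lambda_{N-1}$ are the Dynkin labels. Hence:

- left- and right-invariant derivatives do not raise the degree;
- degree $0$ means independence of $U_\ell$;
- degree at most $N-1$ allows only the trivial representation, the defining representation and its dual.

Each $c_Y$ is therefore constant. Then $[Y,Y']h=0$, and brackets span the gauge Lie algebra, so $h$ is gauge invariant. Hence so is $c_p$.

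The field $X_p$ raises $\deg_\ell$ by at most $N-1$ for $\ell\in p$, and does not raise it for $\ell\notin p$. Thus $c_p$ depends only on the links of $p$. By gauge invariance it is a class function of $U_p$, and by the degree bound
$$
c_p=\alpha_0+\alpha_1\operatorname{tr}U_p+\alpha_2\operatorname{tr}U_p^{-1}. \tag{14}
$$

By (13), the zero set of $h$ is invariant under the flows $e^{tX_p}$ and under $\mathscr G$. It has empty interior, so it misses $\Omega$. At the configurations in (11) we have $X_p=0$ and $h\ne0$. Hence $c_p$ vanishes at $U_p=1,z,\bar z$.

For $N\ge3$ these are three distinct values, and (14) forces $c_p=0$. For $N=2$ the two traces in (14) coincide, and the values $\pm1$ suffice. So $X_ph=0$ for all $p$. Then $h$ is constant on an open orbit and hence on $M$, a contradiction.

The complement of $\Omega_0$ thus has codimension at least two, and $\Omega_0$ is connected. The set $\Omega$ is connected because it contains $\Omega_0$ as a dense subset. A connected union of open orbits is a single orbit. ∎

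### 4.6 Proof of Proposition 4: Observability

For an observable $o$, the function $t\mapsto o(e^{tX_p}U)$ is analytic, and its Taylor coefficients are values of observables. So the hypothesis is preserved when the same flow $e^{tX_p}$ is applied to $U$ and $U'$. The conclusion is preserved too, since these flows commute with $\mathscr K_0$. Both are unaffected by gauge transformations.

By Proposition 3 and Lemma 2, we may therefore assume that $U=T^t$, with $t>0$ as small as we wish. Put $g=\exp(t\beta)$. We take $t$ so small that:

- $Pg=t\beta+O(t^2)$ is cyclic;
- $P$ is injective on $\{g'\in SU(N):\operatorname{Re}\operatorname{tr}g'\ge\operatorname{Re}\operatorname{tr}g\}$, which is a small ball about $1$;
- $\operatorname{Re}\operatorname{tr}(\zeta g)\ne\operatorname{Re}\operatorname{tr}g$ for every central $\zeta\ne1$.

For regular $p$ we have $w_p(U')=N$, so $U'_p=1$. Let $q=[1,2]^2\times\{0\}$, with oriented boundary $e,\ell_1,\ell_2,\ell_3$. After a gauge transformation, $U'$ equals $1$ on $\ell_1,\ell_2,\ell_3$, as $U$ does. Put $g'=U'_e$.

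The plaquettes $p=q+\hat1$ and $r=q-\hat1$ are regular and have no common link. They contain $\ell_1$ and $\ell_3$ respectively, and we orient them along these links.

**Step 1: recovering inner products.** Let $\Sigma\subset T_UM\oplus T_{U'}M$ be the smallest subspace that contains $(X_q(U),X_q(U'))$ and is preserved by $\Pi_s$ for all regular $s$. By (9), each $(v,v')\in\Sigma$ has two representations,
$$
(v,v')=(Z(U),Z(U'))=(\nabla o(U),\nabla o(U')), \tag{15}
$$
with $Z\in\mathfrak X$ and $o$ an observable. Since $Zo$ is an observable, $|v|^2=|v'|^2$.

Apply Lemma 1. The $\ell_3$-component of $X_q$ is $-Pg$ at $U$ and $-Pg'$ at $U'$. Using the plaquette $r$, we get $(Pg,Pg')\in\Sigma_{x_*}$. Since $Pg$ is cyclic, each $\Sigma_x$ is the graph of a linear isometry $\theta_x$ of $\mathfrak g$, and
$$
\theta_x\operatorname{Ad}(U_\ell)=\operatorname{Ad}(U'_\ell)\,\theta_y\qquad\text{for each link }\ell=(x,y)\text{ other than }e. \tag{16}
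$$
At the four corners of $q$ these maps are equal to a single map $\theta$, and $\theta Pg=Pg'$.

**Step 2: recovering the bracket.** Let $\xi,\eta\in\mathfrak g$. Extend $\xi$ and $\theta\xi$ from $\ell_1$ over $p$ by parallel transport, in $U$ and $U'$ respectively. Extend $\eta$ and $\theta\eta$ from $\ell_3$ over $r$ in the same way. By (15), there is an observable $o$ with gradients $(\iota_p\xi,\iota_p\theta\xi)$. There is also $Z\in\mathfrak X$ with values $(\iota_r\eta,\iota_r\theta\eta)$. Set
$$
\hat Z=\tfrac1{32}\operatorname{ad}X_r\,(\operatorname{ad}X_r+4)Z\in\mathfrak X .
$$
By (9), $\hat Z$ has the same values as $Z$ at $U$ and $U'$. For $\ell\notin r$, its component is
$$
\hat Z_\ell=\tfrac1{32}X_r(X_r+4)Z_\ell .
$$
This function vanishes at both configurations. So does its differential, by (9) and $\Pi_r(1-\Pi_r)=0$.

Consequently, at $U$ and $U'$, the component of $[\hat Z,X_q]$ on a link $\ell\in p$ is $\hat Z\big((X_q)_\ell\big)$. Only $\ell=\ell_1$ contributes, and
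$$
(X_q)_{\ell_1}=-P(U_{\ell_1}U_{\ell_2}U_{\ell_3}U_e).
$$
At $U$, the field $\hat Z$ moves $U_{\ell_3}$ with velocity $\eta$ and fixes the other three factors. Hence
$$
([\hat Z,X_q]o)(U)=-\langle\xi,P(\eta g)\rangle=\operatorname{Re}\operatorname{tr}(\xi\eta g).
$$
The left side is the value of an observable. The same computation at $U'$ therefore gives
$$
\operatorname{Re}\operatorname{tr}(\xi\eta g)=\operatorname{Re}\operatorname{tr}\big((\theta\xi)(\theta\eta)g'\big).
$$
Antisymmetrizing in $\xi$ and $\eta$ shows that $\kappa=Pg$ satisfies
$$
\langle[\xi,\eta],\kappa\rangle=\langle[\theta\xi,\theta\eta],\theta\kappa\rangle\qquad\text{for all }\xi,\eta\in\mathfrak g. \tag{17}
$$
The solutions $\kappa$ of (17) form a subspace. By (16), it is invariant under the holonomy of every loop at $x_*$ that avoids $e$. These holonomies include $\Gamma_1$ and $\Gamma_2$. Since $Pg$ is cyclic, (17) holds for all $\kappa$. So $\theta$ is a Lie algebra automorphism.

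**Step 3: recovering the configuration.** Every automorphism of $\mathfrak{su}(N)$ is inner, or inner composed with complex conjugation. By (16), all $\theta_x$ are automorphisms of the same type.

Apply charge conjugation to $U'$ if necessary, and then a gauge transformation that takes one value on the corners of $q$. We can thereby arrange that every $\theta_x$ is the identity. Then $Pg'=Pg$ and $\operatorname{Re}\operatorname{tr}g'=\operatorname{Re}\operatorname{tr}g$, so $g'=g$. Together with (16), this gives $U'_\ell=\zeta_\ell U_\ell$ with $\zeta_\ell$ central on all links.

For an untwisted plaquette $s$, we have $U_s\in\{1,g,g^{-1}\}$. So $w_s(U')=w_s(U)$ forces $\zeta_s=1$. Each coordinate $2$-torus in directions $1,2$ contains exactly one twisted plaquette, and the product of the $\zeta_s$ over that torus is $1$. Hence $\zeta_s=1$ on the twisted plaquettes too, and $\zeta$ is a centre transformation. ∎

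### 4.7 Verification of the Applications

*Proof of Corollary 1.* The layer (2) is a scheme for $V_\varphi$, so Proposition 2 applies. ∎

*Proof of Corollary 2.* Let $\mathcal S$ consist of the sums of $\operatorname{Re}\operatorname{tr}U_p$ and of $\operatorname{Im}\operatorname{tr}U_p$ over each $\mathscr T$-orbit of oriented plaquettes. Clearly $\mathscr H_{\rm c}\le\mathscr H(\mathcal S)$.

Conversely, the $w_p$ are linearly independent, being orthogonal in $L^2$. So the lattice symmetry underlying an element of $\mathscr H(\mathcal S)$ preserves each $\mathscr T$-orbit of plaquettes. Its linear part fixes each $\hat\mu$ modulo $\mathscr T$, and is the identity because $k_\mu\ge3$. The symmetry therefore lies in $\mathscr T$. For $N\ge3$, charge conjugation changes the sign of the nonzero imaginary sums. For $N=2$ it is a gauge transformation. Thus $\mathscr H(\mathcal S)=\mathscr H_{\rm c}$.

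Each field in $\mathcal F(\mathcal S)$ is a sum over $\mathscr T$-orbits of pairs $(\ell,p)$. Each summand has components $a(U_{p,\ell})$, for a conjugation-equivariant map $a:SU(N)\to\mathfrak g$. The layer (3) with $h(g)=\exp(ta(g))g$ is a scheme for that summand. Composing these layers gives a scheme for the sum. Propositions 2 and 1 complete the proof. ∎

*Proof of Corollary 3.* Let $\mathcal S=\{S_1,\dots,S_d\}$. The group $\mathscr H_{\rm q}$ preserves each $S_\mu$.

Conversely, write $k\in\mathscr H(\mathcal S)$ as the product of a gauge transformation, a centre transformation $\zeta$, a power of charge conjugation and a lattice symmetry. The identity configuration maximizes every $S_\mu$, so its image under $k$ does too. All Polyakov loops of $\zeta$ are therefore $1$, and $\zeta$ acts as a gauge transformation. The lattice symmetry permutes the distinct functions $S_\mu$ as it permutes the axes, so it fixes each axis. Hence $\mathscr H(\mathcal S)=\mathscr H_{\rm q}$, and Theorem 2 applies. ∎

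## Appendix A Auxiliary Results

### A.1 Closure Properties of Flows

The following facts are standard, and we recall why they hold.

**Lemma A.1.** If $\Psi_t=\mathrm{id}+tZ+o(t)$ in every $C^k$ as $t\downarrow0$, then $(\Psi_{t/m})^m\to e^{tZ}$ in every $C^k$. The set $\mathfrak L$ is a closed Lie algebra preserved by $\mathcal A$. If $Z_t\in\mathfrak L$ depends smoothly on $t\in[0,1]$, then its time-one map lies in $\overline{\mathcal A}$.

*Proof.* The action of $\Psi_t$ on $k$-jets is a consistent one-step method for the equation of $Z$ together with its variational equations up to order $k$. Since $M$ is compact, the usual Grönwall estimate gives uniform convergence.

Apply this to $e^{tY}\circ e^{tZ}$ and to the group commutator of $e^{\sqrt tY}$ and $e^{\sqrt tZ}$. As $\overline{\mathcal A}$ is a closed group, $\mathfrak L$ is closed under sums and brackets. It is topologically closed because flows depend continuously on vector fields. It is preserved by $\Phi\in\mathcal A$ because $e^{t\Phi_*Z}=\Phi\circ e^{tZ}\circ\Phi^{-1}$. Finally, a time-dependent flow is the limit of the flows of its piecewise constant approximations. ∎

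### A.2 The Adjacency Graph of Plaquettes

**Lemma A.2.** Every automorphism $\sigma$ of the plaquette adjacency graph is induced by a lattice symmetry.

*Proof.* We first recover links and sites from the graph. If $d=2$, the graph is the dual lattice. Its edges correspond to links. Since $n_\mu\ge5$, its $4$-cycles correspond to sites.

Let $d\ge3$, and consider three pairwise adjacent plaquettes with no link common to all three. Suppose that two of their three shared links are parallel. Projecting along that direction gives a triangle in a lattice graph, which is impossible for $n_\mu\ge4$. So the three links are pairwise perpendicular and meet pairwise. Again because there are no triangles, they meet at one site. The plaquettes are thus three faces at a vertex of a cube. We call such a triple a *corner*.

Four pairwise adjacent plaquettes cannot include a corner. Suppose that they include one with links $\ell_1,\ell_2,\ell_3$ in directions $1,2,3$. The fourth plaquette contains at most one of these links, so say it misses $\ell_1$ and $\ell_2$. It forms a corner with the two faces through $\ell_1$, so it has directions $2,3$. Using $\ell_2$ instead, it has directions $1,3$, a contradiction.

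The maximal cliques with at least four members are therefore exactly the sets of plaquettes through a link. So $\sigma$ permutes links and corners. Two corners have the same apex exactly when they are joined by a chain of corners in which consecutive ones have two of their three links in common. So $\sigma$ also permutes sites, preserving incidence.

In every dimension we obtain an automorphism of the lattice graph that maps plaquettes to plaquettes. It preserves collinearity of links at a site, since collinear links are those that span no plaquette. It also maps opposite sides of a plaquette to opposite sides. Hence it induces the same signed permutation of directions at every site, and is a lattice symmetry. ∎
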